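# A Sharp Speed Limit for Stochastic Gradient Processes with Continuous Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastic gradient process is a continuous-time model of stochastic gradient descent in which an index process selects the data and a learning rate sets its clock. It is usually viewed as an approximation of the full gradient flow. We ask whether it can converge faster than that flow.

For least squares problems, we show that it can, by an arbitrarily large factor, but only on a narrow set of learning rates. For every sampling pattern, the speed-up as a function of the learning rate lies below a mixture of dilations of one explicit function. Conversely, every such mixture is approached by regression problems with two features, sampled by a Brownian motion with drift on a circle. We deduce the exact speed-up that can be sustained on a set of learning rates of given size. At a single learning rate, the mean-square speed-up of a diffusive index process is at most logarithmic in its irreversibility, and we find the optimal constant. The method also covers discrete-time algorithms and gives a multivariate Golden–Thompson inequality with real exponents.

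## 1. Introduction

Stochastic gradient methods follow the gradient of one term of a target function at a time, because the full gradient is too expensive. This leaves open the order in which the terms are visited. With continuous data the choice is especially wide: one may jump through the data, diffuse through it, or sweep across it.

The flows of different terms do not commute, so the order affects the speed of convergence. It is natural to ask whether a good order can make subsampling faster than using all of the data at once, even when the saving in cost is ignored.

### 1.1 Problem setting and state of the art

Let $S$ be a compact Polish space with a probability measure $\pi$. We minimize $\Phi(\theta)=\int_S f(\theta,y)\pi(\mathrm dy)$ over $\theta\in\mathbb R^K$. Extending Latz (2021), Jin et al. (2021) introduced the *stochastic gradient process* with *index process* $(V_s)_{s\ge0}$ and constant *learning rate* $\varepsilon>0$:

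$$\mathrm d\theta^\varepsilon_t=-\nabla_\theta f(\theta^\varepsilon_t,V_{t/\varepsilon})\,\mathrm dt. \tag{1}$$

They prove that it converges, as $\varepsilon\to0$, to the *full gradient flow* $\mathrm d\zeta_t=-\nabla\Phi(\zeta_t)\mathrm dt$. They also prove geometric ergodicity for small $\varepsilon$, at a rate governed by a convexity constant common to all $f(\cdot,y)$. If $f$ is quadratic in $\theta$, the full gradient flow converges at rate $\lambda$, the least eigenvalue of $\nabla^2\Phi$. We compare the rate of (1) with $\lambda$.

Much of the literature on data ordering compares sampling patterns with one another; see Rajput et al. (2022) and Liu (2026). Comparisons with the averaged dynamics appear for switched linear systems. Monmarché and Strickler (2023) expand the top Lyapunov exponent of cooperative systems as $\varepsilon\to0$. Chitour et al. (2021) discuss the difficulty of this limit for general matrices, and Lawley et al. (2014) show that stability can change many times as $\varepsilon$ varies. Adding skew-symmetric terms is a known way to accelerate a linear flow (Arnold et al., 1983; Hwang et al., 1993), but every vector field in (1) is a gradient.

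Periodic alternation between two symmetric matrices never beats their average, by an inequality of Golden–Thompson type (Cohen et al., 1982). Masuda et al. (2013) argue from this inequality that diffusion on a temporal network is no faster than on the aggregated network. For more than two general matrices the inequality fails. Its multivariate replacements (Sutter et al., 2017; Garg et al., 2018), the first of which Lemm and Sutter (2020) apply to Lyapunov exponents, involve complex powers. In our setting these correspond to complex learning rates. We know of no earlier sharp comparison at real learning rates that covers all sampling patterns.

### 1.2 This work

The answer is expressed through the function

$$k(x):=\frac1{2x}\log\left|\frac{1+x}{1-x}\right|,\qquad k(0):=1,\quad k(1):=\infty,\quad k(\infty):=0 .$$

Its power series in $x$ and in $1/x$ show that it increases on $[0,1]$ and decreases on $[1,\infty]$. For $m$ in the set $\mathcal P$ of probability measures on the compact space $[0,\infty]$, let

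$$k_m(\varepsilon):=\int k(\varepsilon/\rho)\,m(\mathrm d\rho)\qquad(\varepsilon>0).$$

Write $R(\varepsilon)$ for the exponential rate at which (1) forgets its initial value; Section 2 gives the precise definitions. Our contributions are as follows.

- We show that $R\le\lambda k_m$ almost everywhere for some $m\in\mathcal P$, in every dimension and for every index process. We also show that every profile $k_m$ can be approached (Theorems 4 and 6).
- We determine the largest speed-up that can hold throughout a set of learning rates of logarithmic measure $\log(1/q)$. It equals
$$M(q):=\frac{q\,\mathsf K(q)}{\mathsf E(q)-(1-q)\,\mathsf K(q)}, \tag{2}$$
where $\mathsf K$ and $\mathsf E$ are the complete elliptic integrals of modulus $q\in(0,1)$ (Theorem 8). If the learning rate is only fixed up to a factor of two, the best guaranteed speed-up is $M(1/2)\approx1.35$.
- At each single learning rate, we bound the mean-square speed-up of a diffusion by $\frac14\log P+O(1)$ as its irreversibility $P$ grows. The constant $\frac14$ is optimal (Theorem 11).
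- We transfer the upper bound to stochastic gradient descent with arbitrary data order, and derive a matrix inequality (Proposition 12 and Corollary 13).

The upper bound treats the learning rate as a complex variable, as do the multivariate trace inequalities above. It is related to the subharmonicity of Lyapunov exponents (Craig and Simon, 1983). The idea that passivity and a first-order expansion limit performance over a band goes back to Bode (1945) and Fano (1950). Their band lies on the boundary of the half-plane, whereas ours lies inside it.

Section 2 introduces the rates and the analytic tools. Sections 3 and 4 treat ranges of learning rates and single learning rates, respectively. Section 5 concerns discretizations, Section 6 gives applications, and Section 7 concludes.

## 2. The index process: averaging and analytic propagators

We work under two assumptions.

**Assumption 1.** We have $f(\theta,y)=\frac12\langle\theta,A(y)\theta\rangle-\langle b(y),\theta\rangle+f_0(y)$, where $A,b,f_0$ are continuous and each $A(y)$ is symmetric positive semidefinite. The least eigenvalue $\lambda$ of $\bar A:=\int A\,\mathrm d\pi$ is positive.

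**Assumption 2.** The process $V$ is measurable, and $\frac1s\int_0^sA(V_r)\,\mathrm dr\to\bar A$ almost surely as $s\to\infty$.

We fix a unit vector $\xi$ with $\bar A\xi=\lambda\xi$. Jin et al. (2021) require $V$ to be a Feller process with unique invariant measure $\pi$ that couples exponentially fast with its stationary version. Such processes satisfy Assumption 2 by the ergodic theorem. So do periodic sweeps and reshuffling schemes with occupation measure $\pi$.

For $z\in\mathbb C$, define the *propagator* by

$$\partial_sY_s(z)=-zA(V_s)Y_s(z),\qquad Y_0(z)=I .$$

Two solutions of (1) with the same index path satisfy $\theta_t^\varepsilon-\tilde\theta_t^\varepsilon=Y_{t/\varepsilon}(\varepsilon)(\theta_0-\tilde\theta_0)$.

**Definition 1.** The *pathwise*, *mean*, and *mean-square* rates are

$$R_{\rm path}(\varepsilon):=\liminf_{s\to\infty}\frac{-\log\|Y_s(\varepsilon)\|}{\varepsilon s},\qquad R_{\rm mean}(\varepsilon):=\liminf_{s\to\infty}\frac{-\log\|\mathbb EY_s(\varepsilon)\|}{\varepsilon s},$$

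$$R_2(\varepsilon):=\liminf_{s\to\infty}\frac{-\log\mathbb E\|Y_s(\varepsilon)\|^2}{2\varepsilon s}.$$

Here $\|\cdot\|$ is the operator norm. For the full gradient flow, all three rates equal $\lambda$.

**Lemma 1.** *The function $Y_s$ is entire, and $Y_s(z)=I-z\int_0^sA(V_r)\mathrm dr+O(|z|^2)$ as $z\to0$, uniformly over index paths. For $\operatorname{Re}z\ge0$, the norm $\|Y_s(z)\|$ is non-increasing in $s$ and at most $1$. If $Y,\tilde Y$ are the propagators of bounded measurable positive semidefinite coefficients $A_r,\tilde A_r$, then*

$$\|Y_s(\varepsilon)-\tilde Y_s(\varepsilon)\|\le\varepsilon\int_0^s\|A_r-\tilde A_r\|\,\mathrm dr. \tag{3}$$

**Proof.** The first statement follows from the Picard series. For $x_s=Y_s(z)x_0$, we have $\partial_s\|x_s\|^2=-2\operatorname{Re}z\,\langle x_s,A(V_s)x_s\rangle\le0$. Duhamel's formula and this contractivity give (3). ∎

Jensen's inequality gives $R_2\le R_{\rm mean}$. Markov's inequality, the Borel–Cantelli lemma, and the monotonicity in Lemma 1 give $R_2(\varepsilon)\le R_{\rm path}(\varepsilon)$ almost surely. Moreover, the Wasserstein-1 distance between the laws of two solutions lies between the distance of their means and their root-mean-square distance. Its worst-case decay rate therefore lies between $R_2$ and $R_{\rm mean}$. In Section 3 we bound $R_{\rm path}$ and $R_{\rm mean}$ from above and $R_2$ from below, so the results hold for all of these notions.

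The next lemma is the source of the function $k$.

**Lemma 2.** *Let $F$ be holomorphic on $\{\operatorname{Re}z>0\}$ with $|F|\le1$. Suppose that $F(x)=1-cx+o(x)$ as $x\downarrow0$, with $c>0$. Then there is $m\in\mathcal P$ such that*

$$-\log|F(x)|\le c\,x\,k_m(x)\qquad(x>0).$$

**Proof.** Let $z_j=\rho_je^{i\varphi_j}$ be the zeros of $F$, with multiplicity. Dividing $F$ by its Blaschke product leaves a zero-free function of modulus at most $1$. Minus the logarithm of that modulus is nonnegative and harmonic, so it has a Herglotz representation (Garnett, 1981, Chapters I and II). Thus there are $a\ge0$ and a positive measure $\nu$ on $\mathbb R$ with

$$-\log|F(x)|=ax+\sum_j\log\left|\frac{x+\bar z_j}{x-z_j}\right|+\int\frac{x}{x^2+r^2}\,\nu(\mathrm dr). \tag{4}$$

All terms are nonnegative. Divide by $x$ and let $x\downarrow0$. Fatou's lemma gives

$$a+\sum_j\frac{2\cos\varphi_j}{\rho_j}+\int\frac{\nu(\mathrm dr)}{r^2}\le c. \tag{5}$$

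In particular, $\nu(\{0\})=0$.

For $\rho>0$, put $p=2x\rho/(x^2+\rho^2)$. Then $\operatorname{artanh}p=(2x/\rho)\,k(x/\rho)$. Since $\operatorname{artanh}$ is convex on $[0,1]$ and vanishes at $0$,

$$\log\left|\frac{x+\rho e^{-i\varphi}}{x-\rho e^{i\varphi}}\right|=\operatorname{artanh}(p\cos\varphi)\le\frac{2\cos\varphi}{\rho}\,x\,k(x/\rho)$$

whenever $\cos\varphi>0$. Likewise, $p\le\operatorname{artanh}p$ gives $x/(x^2+\rho^2)\le\rho^{-2}x\,k(x/\rho)$.

Let $\tilde m$ be the sum of $a\delta_\infty$, of $\sum_j2\rho_j^{-1}\cos\varphi_j\,\delta_{\rho_j}$, and of the image of $r^{-2}\nu(\mathrm dr)$ under $r\mapsto|r|$. By (4), $-\log|F(x)|\le x\int k(x/\rho)\tilde m(\mathrm d\rho)$. By (5), $\tilde m$ has mass at most $c$. Place any missing mass at $\rho=0$ and divide by $c$. ∎

We need this bound in the longtime limit.

**Proposition 3.** *Let $F_n$ satisfy the hypotheses of Lemma 2 for all large $n$, with constants $c_n$ such that $c_n/n\to c>0$. Then there is $m\in\mathcal P$ such that*

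$$\liminf_{n\to\infty}\frac{-\log|F_n(x)|}{nx}\le c\,k_m(x)\qquad\text{for almost every }x>0 .$$

**Proof.** Let $m_n$ be the measures from Lemma 2. A subsequence converges weakly to some $m\in\mathcal P$. Let $\Lambda\subset(0,\infty)$ be a compact interval. The function $\rho\mapsto\int_\Lambda k(x/\rho)\,\mathrm dx$ is finite and continuous on $[0,\infty]$, because $k$ is locally integrable and continuous at $0$ and $\infty$. Fatou's lemma along the subsequence yields

$$\int_\Lambda\liminf_{n\to\infty}\frac{-\log|F_n(x)|}{nx}\,\mathrm dx\le c\int_\Lambda k_m(x)\,\mathrm dx<\infty .$$

As $\Lambda$ is arbitrary, Lebesgue's differentiation theorem proves the claim. ∎

## 3. Stochastic gradient processes over a range of learning rates

In this section, $R$ denotes either $R_{\rm mean}$, or $R_{\rm path}$ along any path on which the convergence in Assumption 2 holds. We first bound $R$, then show that the bound is attained in the limit, and finally compute its consequences.

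### 3.1 The speed limit

**Theorem 4.** *Under Assumptions 1 and 2, there is $m\in\mathcal P$ such that*

$$R(\varepsilon)\le\lambda\,k_m(\varepsilon)\qquad\text{for almost every }\varepsilon>0 .$$

**Proof.** For the pathwise rate, take $F_n(z)=\langle\xi,Y_n(z)\xi\rangle$. By Lemma 1, it satisfies the hypotheses of Lemma 2 for large $n$, with $c_n=\int_0^n\langle\xi,A(V_r)\xi\rangle\,\mathrm dr$. Assumption 2 gives $c_n/n\to\lambda$. Since $|F_n(\varepsilon)|\le\|Y_n(\varepsilon)\|$, Proposition 3 proves the claim.

For the mean rate, use $\mathbb EF_n$ instead. Here $\mathbb Ec_n/n\to\lambda$ by bounded convergence. ∎

### 3.2 Sampling patterns that reach the limit

Since $k$ is unbounded, Theorem 4 leaves room for large speed-ups. To realize them, we turn a unit feature vector through half a revolution:

$$u(y):=(\operatorname{sech}y,\ \tanh y)^\top\qquad(y\in\mathbb R).$$

This profile is familiar from the one-soliton solution of the continuous Heisenberg chain (Takhtajan, 1977). We verify the property that we need directly.

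**Lemma 5.** *For $z>0$, let $U_L(z)$ be the propagator of $x'=-z\,uu^\top x$ from $y=-L$ to $y=L$. Then*

$$\left\|U_L(z)-\frac{1-z}{1+z}\,e_1e_1^\top\right\|\le4e^{-L}+e^{-zL/2}+2ze^{-L/2}.$$

**Proof.** Let

$$\psi(y)=e_1-\frac z{1+z}\,(1+\tanh y,\ -\operatorname{sech}y)^\top .$$

Then $\langle u,\psi\rangle=\operatorname{sech}y/(1+z)$ and $\psi'=-\frac z{1+z}(\operatorname{sech}y)\,u$, so $\psi$ solves the equation. Since $(1-\tanh L)^2+\operatorname{sech}^2L\le4e^{-2L}$, both $\|\psi(-L)-e_1\|$ and $\|\psi(L)-\frac{1-z}{1+z}e_1\|$ are at most $2e^{-L}$. By contractivity, $\|U_L(z)e_1-\frac{1-z}{1+z}e_1\|\le4e^{-L}$.

Next, $\|uu^\top-e_2e_2^\top\|=\operatorname{sech}y\le2e^{-|y|}$. Apply (3) on $[-L,-L/2]$ and contractivity afterwards. This gives $\|U_L(z)e_2\|\le e^{-zL/2}+2ze^{-L/2}$. ∎

At $z=1$, the solution $\psi$ travels along a semicircle from $e_1$ to the origin. The full gradient flow, given the same data for the same time, multiplies $e_1$ only by $\exp(-\int\operatorname{sech}^2y\,\mathrm dy)=e^{-2}$.

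We now turn this into a problem of the type studied by Jin et al. (2021). Let $S=\mathbb R/\mathbb Z$ with uniform $\pi$, and consider

$$f(\theta,y)=\tfrac12\big(g(y)-\langle\theta,\ell(y)\rangle\big)^2+\tfrac\alpha2\|\theta\|^2,\qquad V_s=V_0+s+\sigma B_s . \tag{6}$$

Here $g\colon S\to\mathbb R$ and $\ell\colon S\to\mathbb R^2$ are smooth, $\alpha,\sigma>0$, and $B$ is a Brownian motion independent of $V_0$. Then $A=\ell\ell^\top+\alpha I$, so $f$ is uniformly strongly convex. The coupling condition also holds: the difference of two independent copies of $V$ is a Brownian motion on the circle, and its hitting time of $0$ has uniformly exponential tails.

**Theorem 6.** *Let $m\in\mathcal P$, let $\Lambda\subset(0,\infty)$ be compact, and let $h\colon\Lambda\to\mathbb R$ be continuous with $h<k_m$ on $\Lambda$. Then $\ell,\alpha,\sigma$ in (6) can be chosen such that, for every $g$ and every law of $V_0$,*

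$$R_2(\varepsilon)\ge\lambda\,h(\varepsilon)\qquad(\varepsilon\in\Lambda).$$

**Proof.** (i) *Reduction to finitely many atoms.* The map $(\varepsilon,m')\mapsto k_{m'}(\varepsilon)$ is lower semicontinuous, since it is the supremum of the continuous maps obtained by truncating $k$. As $\Lambda$ is compact, the set of $m'\in\mathcal P$ with $k_{m'}>h$ on $\Lambda$ is weakly open.

Measures of the form

$$m'=\frac1c\sum_{j=1}^N\frac2{\rho_j}\,\delta_{\rho_j},\qquad c=\sum_{j=1}^N\frac2{\rho_j},$$

with $\rho_j\in(0,\infty)$ and repetitions allowed, are dense in $\mathcal P$. We may therefore choose one with

$$\prod_{j=1}^N\left|\frac{\rho_j-\varepsilon}{\rho_j+\varepsilon}\right|=\exp\big(-c\varepsilon k_{m'}(\varepsilon)\big)<\exp\big(-c\varepsilon h(\varepsilon)\big)\qquad(\varepsilon\in\Lambda). \tag{7}$$

(ii) *One turn without noise.* For the moment, let $\alpha=0$ and

$$\ell(y)=\sqrt{2LN/\rho_j}\;u\big(L(2Ny-2j+1)\big)\qquad\Big(\tfrac{j-1}N\le y<\tfrac jN\Big).$$

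Then $\bar A=c\operatorname{diag}(\tanh L,\ L-\tanh L)$, so $\lambda\to c$ as $L\to\infty$. The propagator along $V_s=s$, $0\le s\le1$, is

$$Z(\varepsilon)=U_L(\varepsilon/\rho_N)\cdots U_L(\varepsilon/\rho_1).$$

By Lemma 5, its norm converges to the left side of (7), uniformly on $\Lambda$. Hence, for some $L$,

$$\gamma:=\max_{\varepsilon\in\Lambda}\ \|Z(\varepsilon)\|\exp\big(\lambda\varepsilon h(\varepsilon)\big)<1 .$$

By (3), $\gamma$ depends continuously on $A\in L^1$. It therefore stays below $1$ when we replace $\ell$ by a close smooth periodic approximation in $L^2$ and take $\alpha>0$ small.

(iii) *Adding noise.* If $\sigma=0$, a path of duration $n+1$ from any starting point contains $n$ consecutive full turns beginning at $0$. For some large $n$ and all $\varepsilon\in\Lambda$, this gives

$$\|Y_{n+1}(\varepsilon)\|\le\gamma^ne^{-n\lambda\varepsilon h(\varepsilon)}\le\tfrac12e^{-(n+1)\lambda\varepsilon h(\varepsilon)} .$$

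By (3), the noise changes $Y_{n+1}(\varepsilon)$ by at most $\varepsilon\sigma\operatorname{Lip}(A)\int_0^{n+1}|B_r|\,\mathrm dr$. For small $\sigma>0$, we obtain

$$\sup_{y\in S}\mathbb E_y\|Y_{n+1}(\varepsilon)\|^2\le e^{-2(n+1)\lambda\varepsilon h(\varepsilon)}\qquad(\varepsilon\in\Lambda).$$

The function $s\mapsto\sup_y\mathbb E_y\|Y_s(\varepsilon)\|^2$ is non-increasing, and it is submultiplicative by the Markov property. Thus $R_2\ge\lambda h$ on $\Lambda$. ∎

Taking $m=\delta_1$ and $\Lambda=\{1\}$ shows that the stochastic gradient process can outrun the full gradient flow by any prescribed factor.

### 3.3 Windows of learning rates

Theorems 4 and 6 reduce questions about the best possible speed-up to questions about $k_m$. We first ask how large a speed-up can be sustained on a set of given size. Recall that

$$\mathsf K(q)=\int_0^1\frac{\mathrm dt}{\sqrt{(1-t^2)(1-q^2t^2)}},\qquad\mathsf E(q)=\int_0^1\sqrt{\frac{1-q^2t^2}{1-t^2}}\,\mathrm dt .$$

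The next proof uses two classical devices from potential theory: the arcsine law and the compression of a set onto an interval.

**Lemma 7.** *Let $q\in(0,1)$, and let $M(q)$ be given by (2).*

*(i) We have $M(q)>1$, and there is an absolutely continuous probability measure $m_q$ on $[q,1]$ with $k_{m_q}=M(q)$ on $[q,1]$.*

*(ii) If $\Gamma\subset(0,\infty)$ is a Borel set with $\int_\Gamma\mathrm d\varepsilon/\varepsilon=\log(1/q)$, then $\operatorname{ess\,inf}_\Gamma k_m\le M(q)$ for every $m\in\mathcal P$.*

**Proof.** (i) Put $D(x)=\sqrt{(q^2-x^2)(1-x^2)}$ for $0\le x<q$, and $a=1-\mathsf E(q)/\mathsf K(q)$. The substitution $x=qt$ gives

$$\int_0^q\frac{x^2-a}{D(x)}\,\mathrm dx=0. \tag{8}$$

In particular, $0<a<q^2$. Let $\omega$ be the arcsine law on $[q^2,1]$. Its Stieltjes transform satisfies

$$\mathrm{p.v.}\!\int\frac{\omega(\mathrm dr)}{r-x^2}=\begin{cases}1/D(x),&0\le x<q,\\ 0,&q<x<1.\end{cases}$$

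The positive measure $(1-a/r)\,\omega(\mathrm dr)$ therefore has mass $1-a/q=1/M(q)$, which shows $M(q)>1$. Let $m_q$ be the image of its normalization under $r\mapsto\sqrt r$. Then

$$\Psi(x):=\frac{x\,k_{m_q}(x)}{M(q)}=\int\log\left|\frac{x+\sqrt r}{x-\sqrt r}\right|\frac{r-a}{2\sqrt r}\,\omega(\mathrm dr).$$

This is a logarithmic potential of a compactly supported density in $L^{3/2}$. It is therefore locally absolutely continuous, with derivative given by the Hilbert transform:

$$\Psi'(x)=\mathrm{p.v.}\!\int\frac{r-a}{r-x^2}\,\omega(\mathrm dr)=\begin{cases}1+(x^2-a)/D(x),&0<x<q,\\ 1,&q<x<1.\end{cases}$$

Since $\Psi(0)=0$, equation (8) gives $\Psi(x)=x$ on $[q,1]$.

(ii) Define $\tau(\varepsilon)=\exp\big(-\int_{\Gamma\cap(0,\varepsilon]}\mathrm dx/x\big)\in[q,1]$. This map carries the measure $\mathrm d\varepsilon/\varepsilon$ on $\Gamma$ to $\mathrm dx/x$ on $[q,1]$. Hence there is an absolutely continuous probability measure $\nu$ on $\Gamma$ whose image under $\tau$ is $m_q$.

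For $\rho\in(0,\infty)$, the ratio $\tau(\rho)/\tau(\varepsilon)$ lies between $1$ and $\varepsilon/\rho$. As $k$ increases towards $1$ from both sides,

$$\int k(\varepsilon/\rho)\,\nu(\mathrm d\varepsilon)\le\int k\big(\tau(\rho)/\tau(\varepsilon)\big)\,\nu(\mathrm d\varepsilon)=k_{m_q}(\tau(\rho))=M(q).$$

For $\rho\in\{0,\infty\}$, the left side is at most $1$. Integrating against $m$ gives $\int k_m\,\mathrm d\nu\le M(q)$. ∎

**Theorem 8.** *Let Assumptions 1 and 2 hold, let $q\in(0,1)$, and let $\Gamma$ be a Borel set of learning rates with $\int_\Gamma\mathrm d\varepsilon/\varepsilon=\log(1/q)$. Then*

$$\operatorname*{ess\,inf}_{\varepsilon\in\Gamma}R(\varepsilon)\le M(q)\,\lambda .$$

*Conversely, for every $\varepsilon_0>0$ and $M'<M(q)$, some problem of the form (6) has $R_2\ge M'\lambda$ on $[q\varepsilon_0,\varepsilon_0]$.*

**Proof.** The bound follows from Theorem 4 and Lemma 7(ii). For the converse, apply Theorem 6 to the dilation of $m_q$ by $\varepsilon_0$, with $h=M'$. ∎

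The standard expansions of the elliptic integrals give

$$M(q)=1+\frac q2+O(q^2)\quad(q\to0),\qquad M(q)=\frac12\log\frac8{1-q}+o(1)\quad(q\to1). \tag{9}$$

For example, $M(0.9)\approx2.18$ and $M(0.99)\approx3.34$. A large speed-up $M$ can hold on a set of logarithmic measure $(8+o(1))e^{-2M}$, and on no larger set. A tenfold speed-up thus requires the learning rate to be tuned to about eight digits.

The total gain over all learning rates is also limited.

**Corollary 9.** *Let Assumptions 1 and 2 hold.*

*(i) Let $x_0>1$ solve $x_0\tanh x_0=1$. Then*

$$\int_0^\infty\Big(\frac{R(\varepsilon)}\lambda-1\Big)_+\frac{\mathrm d\varepsilon}\varepsilon\le-\frac12\log(x_0^2-1)\approx0.411,$$

*and the constant is optimal.*

*(ii) For every $W>0$, we have $\frac1W\int_0^WR(1/w)\,\mathrm dw\le\lambda$.*

**Proof.** (i) By Theorem 4, Jensen's inequality, and the dilation invariance of $\mathrm d\varepsilon/\varepsilon$, the left side is at most $\int_0^\infty(k-1)_+\,\mathrm dx/x$. We have $k\ge1$ exactly on $[0,x_0]$. The function $-k(x)-\frac12\log|1-x^2|$ extends continuously across $x=1$ and has derivative $(k(x)-1)/x$. Evaluating it at $0$ and $x_0$ gives the constant. For optimality, use Theorem 6 with $m=\delta_1$, $\Lambda=[1/N,N]$, and $h=\min(k,N)-1/N$, and let $N\to\infty$.

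(ii) Differentiation verifies that

$$\int_0^Wk(1/w)\,\mathrm dw=\frac W2+\frac{W^2-1}4\log\left|\frac{1+W}{1-W}\right| .$$

The last term is nonpositive for $W\le1$. For $W>1$ it is at most $W/2$, because $\log y\le\frac12(y-1/y)$ for $y\ge1$. Dilating and mixing, we find

$$\int_0^Wk_m(1/w)\,\mathrm dw\le W\qquad(m\in\mathcal P). \tag{10}$$

Now apply Theorem 4. ∎

Part (ii) says that if the speed $1/\varepsilon$ of the index process is drawn uniformly from $(0,W)$, then no sampling pattern beats the full gradient flow on average.

## 4. Stochastic gradient processes with a single learning rate

By Theorem 6, a bound at one given learning rate must use further information about the index process. We now give such a bound in terms of irreversibility.

Let $V$ be a stationary Feller process. Let $(P_s)_{s\ge0}$ be its semigroup on $L^2(\pi;\mathbb C^K)$, with generator $\mathcal L$. We write $(\cdot,\cdot)$ for the inner product, linear in the second argument, and regard $\xi$ as a constant function. By the Markov property, the operators $Q_s\phi(y):=\mathbb E_y[Y_s(\varepsilon)^\top\phi(V_s)]$ satisfy $Q_s=P_s-\varepsilon\int_0^sQ_rAP_{s-r}\,\mathrm dr$. This equation characterizes the semigroup generated by $\mathcal L-\varepsilon A$. We obtain the Feynman–Kac formula

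$$\mathbb E\langle\xi,Y_s(\varepsilon)\xi\rangle=\big(\xi,\ e^{s(\mathcal L-\varepsilon A)}\xi\big). \tag{11}$$

### 4.1 Reversible index processes

The following observation is the standard Peierls–Bogoliubov argument. Masuda et al. (2013) find the same slowing down for independently sampled edges of a network.

**Proposition 10.** *Let Assumption 1 hold, and let $V$ be a stationary reversible Feller process. Then $R_{\rm mean}(\varepsilon)\le\lambda$ for every $\varepsilon>0$.*

**Proof.** The operator $\varepsilon A-\mathcal L$ is self-adjoint, and its spectral measure with respect to $\xi$ has mean $\varepsilon\lambda$. By Jensen's inequality, (11) is at least $e^{-s\varepsilon\lambda}$. ∎

This covers the stationary versions of both index processes in the regression experiments of Jin et al. (2021): reflected Brownian motion and the pure jump process.

### 4.2 Irreversible diffusions

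Let $S=\mathbb R^d/\mathbb Z^d$ with uniform $\pi$. Let $v$ be a smooth divergence-free vector field, let $\sigma>0$, and consider

$$\mathrm dV_s=v(V_s)\,\mathrm ds+\sigma\,\mathrm dB_s,\quad V_0\sim\pi,\qquad P:=\frac{\|v\|_\infty^2}{\varepsilon\lambda\sigma^2}. \tag{12}$$

When $\|v(y)\|$ is constant, $2P$ is the entropy produced by $(V_{t/\varepsilon})_{t\ge0}$ during one relaxation time $1/\lambda$ of the full gradient flow.

The idea of the next proof is that the noise prevents the process from keeping its speed exactly, so that Lemma 7 applies. We make this precise by rescaling the drift under a change of measure. This device is known from thermodynamic uncertainty relations (Dechant and Sasa, 2020).

**Theorem 11.** *Under Assumption 1, the index process (12) satisfies, for every $\varepsilon>0$,*

$$\frac{R_2(\varepsilon)}\lambda\le\inf_{\delta>0}\left[M\Big(\frac1{1+\delta}\Big)+\frac{\delta^2P}2\right]. \tag{13}$$

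*In particular, $R_2/\lambda\le1+O(P^{1/3})$ as $P\to0$, and $R_2/\lambda\le\frac14\log P+O(1)$ as $P\to\infty$, with absolute constants. The factor $\frac14$ is optimal, already for $d=1$ and $K=2$.*

**Proof.** (i) *A holomorphic family.* Fix $\varepsilon$, and put

$$J=v\cdot\nabla,\qquad H=\varepsilon A-\tfrac{\sigma^2}2\Delta,\qquad G_z=J-zH\quad(\operatorname{Re}z>0).$$

The operators $G_z$ have the second Sobolev space as their common domain and are affine in $z$. Each generates a holomorphic semigroup, because $-zH$ does and $J$ has relative bound zero. Hence $F_n(z):=(\xi,e^{nG_z}\xi)$ is holomorphic in $z$ (Kato, 1976, Theorem IX.2.6). Since $J$ is skew-symmetric and $H\ge0$, these semigroups are contractive, and $|F_n|\le1$.

For real $x>0$, we have $G_x\xi=G_x^*\xi=-x\varepsilon A\xi$. The function $r\mapsto(\xi,e^{rG_x}\xi)$ thus has derivative $-x\varepsilon\lambda$ at $0$, and second derivative $(G_x^*\xi,e^{rG_x}G_x\xi)=O(x^2)$. Therefore $F_n(x)=1-n\varepsilon\lambda x+O(x^2)$.

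Fix $\delta>0$, set $q=1/(1+\delta)$, and let $M'>M(q)$. By Proposition 3 and Lemma 7(ii), there is $x\in[q,1]$ with

$$\liminf_{n\to\infty}\frac{-\log|F_n(x)|}{\varepsilon nx}\le\lambda M'. \tag{14}$$

(ii) *Change of measure.* Put $s=nx$, so that $nG_x=s(x^{-1}J-H)$. By (11), $F_n(x)$ is the expectation of $\langle\xi,Y_s(\varepsilon)\xi\rangle$ under the diffusion with drift $v/x$. Since $|1/x-1|\le\delta$, the Girsanov density $\mathcal D_s$ of that diffusion with respect to (12) satisfies

$$\mathbb E\mathcal D_s^2\le\exp\big(\delta^2\|v\|_\infty^2s/\sigma^2\big)=\exp(\delta^2P\varepsilon\lambda s).$$

The Cauchy–Schwarz inequality gives $|F_n(x)|^2\le\exp(\delta^2P\varepsilon\lambda s)\,\mathbb E\|Y_s(\varepsilon)\|^2$. Together with (14), this yields $R_2(\varepsilon)\le\lambda(M'+\delta^2P/2)$, which proves (13). The asymptotic bounds follow from (9), with $\delta=P^{-1/3}$ and $\delta=P^{-1/2}$, respectively.

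(iii) *Optimality.* Rescaling a circle does not change $P$, so we work on $\mathbb R/2L\mathbb Z$ with $L$ large. Below, $C$ denotes absolute constants. Take $v=1$, $\varepsilon=1$, $\sigma=e^{-L/2}$, and

$$A=\ell\ell^\top,\qquad\ell(y)=u(y)-(\operatorname{sech}L)\,e_1\quad(-L\le y\le L).$$

Then $A(-L)=A(L)$, and both $\|A\|$ and $\operatorname{Lip}(A)$ are at most $C$. The matrix $\bar A$ is diagonal and $\lambda=(1+o(1))/L$. Hence $\log P=(1+o(1))L$.

By Lemma 5 with $z=1$, and by (3), the noise-free propagator from $-L$ to $L$ has norm at most $Ce^{-L/2}$. The same holds from $-L$ to $L-1$, since the propagator over the last unit of time has bounded inverse.

Lift $V$ to $\mathbb R$ with $V_0\in[-L,L)$, and let $T_j$ be the hitting time of $(2j-1)L$ for $j\ge1$. By the strong Markov property, the propagators $Z_j$ over $[T_j,T_{j+1}]$ are independent and identically distributed. Let $\tilde B_r=B_{T_1+r}-B_{T_1}$. By Doob's inequality, $\sigma\sup_{r\le2L}|\tilde B_r|<1$ outside an event of probability at most $2L\sigma^2$. When this bound holds, $T_2-T_1\ge2L-1$, and Lemma 1 gives

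$$\|Z_1\|\le Ce^{-L/2}+C\sigma\int_0^{2L}|\tilde B_r|\,\mathrm dr .$$

As $\|Z_1\|\le1$ always, we conclude that $\mathbb E\|Z_1\|^2\le CL^3e^{-L}$.

Finally, let $n=\lfloor(1-1/L)s/(2L)\rfloor$ with $s$ large. The event $T_n>s$ implies $\sigma B_s<-s/L$. Thus

$$\mathbb E\|Y_s(1)\|^2\le(CL^3e^{-L})^{n-1}+\exp\big(-se^L/(2L^2)\big).$$

It follows that $R_2(1)\ge\frac14-o(1)$ as $L\to\infty$. Hence $R_2(1)/\lambda\ge(\frac14-o(1))\log P$. ∎

## 5. From continuous dynamics to discrete algorithms

The upper bound uses only contractivity in a half-plane, and common time-stepping schemes preserve this property. Let $(y_n)_{n\ge1}$ be any sequence, chosen independently of the step size $\eta$, with $\frac1n\sum_{j\le n}A(y_j)\to\bar A$. Write $A_n=A(y_n)$. In step $n$, the difference of two iterates is multiplied by a matrix $C_n$:

- for the stochastic proximal point method, $C_n=(I+\eta A_n)^{-1}$;
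- for the implicit midpoint rule, $C_n=(I+\frac\eta2A_n)^{-1}(I-\frac\eta2A_n)$;
- for stochastic gradient descent, $C_n=I-\eta A_n$.

In the first two cases, put $\varepsilon=\eta$. In the third, let $\beta=\max_y\|A(y)\|$, assume $0<\eta<2/\beta$, and put $\varepsilon=\eta/(1-\eta\beta/2)$.

**Proposition 12.** *Under Assumption 1, and for each of these schemes, the upper bounds in Theorem 4, Theorem 8, and Corollary 9 hold for*

$$R(\varepsilon):=\liminf_{n\to\infty}\frac{-\log\|C_n\cdots C_1\|}{\varepsilon n}.$$

**Proof.** Replace $\varepsilon$ by a complex variable $z$. Then $C_n$ acts on the eigenspace of $A_n$ with eigenvalue $a$ as multiplication by

$$\frac1{1+za},\qquad\frac{1-za/2}{1+za/2},\qquad\text{or}\qquad\frac{1+z(\beta/2-a)}{1+z\beta/2}.$$

Each expression is holomorphic and bounded by $1$ for $\operatorname{Re}z>0$. For the last one, this follows from $|\beta/2-a|\le\beta/2$. Each also equals $1-za+O(|z|^2)$ near $0$. Proposition 3, applied to $F_n=\langle\xi,C_n\cdots C_1\xi\rangle$, gives $R\le\lambda k_m$ almost everywhere. The other bounds were derived from this inequality alone. ∎

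## 6. Applications

### 6.1 Convex problems with a common minimizer

Let each $f(\cdot,y)$ be convex and twice differentiable, with derivatives jointly continuous in $(\theta,y)$. Suppose that all of them are minimized at the same point $\theta_*$, and that $\nabla^2\Phi(\theta_*)$ has least eigenvalue $\lambda>0$.

Then $\theta_*$ is a fixed point of (1). The derivative of $\theta_0\mapsto\theta_t^\varepsilon$ at $\theta_*$ is $Y_{t/\varepsilon}(\varepsilon)$, with $A(y)=\nabla_\theta^2f(\theta_*,y)$. The Lipschitz constant of this map on any ball around $\theta_*$ is therefore at least $\|Y_{t/\varepsilon}(\varepsilon)\|$. Under Assumption 2, its exponential decay rate obeys all the upper bounds of Section 3.

### 6.2 A Golden–Thompson inequality with real exponents

The multivariate inequality of Sutter et al. (2017) averages over complex powers of the matrices. Lemma 2 allows an average over real powers instead. We write $|X|=(X^*X)^{1/2}$.

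**Corollary 13.** *Let $H_1,\dots,H_n$ be Hermitian matrices. Put $H=\sum_jH_j$ and $X_w=e^{H_n/w}\cdots e^{H_1/w}$. Then, for every unit vector $x$,*

$$\langle x,Hx\rangle\le\int_0^1w\log|\langle x,X_wx\rangle|\,\mathrm dw,\qquad\text{and}\qquad\log\operatorname{tr}e^H\le\int_0^1\log\operatorname{tr}|X_w|^w\,\mathrm dw .$$

**Proof.** Adding a multiple of $I$ to some $H_j$ changes both sides of the first inequality equally. We may thus assume that every $H_j$ is negative definite. Lemma 2 then applies to $F(z)=\langle x,e^{zH_n}\cdots e^{zH_1}x\rangle$, with $c=-\langle x,Hx\rangle$. It gives $-w\log|F(1/w)|\le c\,k_m(1/w)$, and (10) proves the first inequality.

Apply that inequality in each exterior power, with $x$ the wedge product of the leading eigenvectors of $H$. It shows that the eigenvalues of $H$ are weakly majorized by $\int_0^1w\log s(X_w)\,\mathrm dw$, where $s(X_w)$ lists the singular values in decreasing order. The function $(t_i)\mapsto\log\sum_ie^{t_i}$ is symmetric, convex, and increasing, so it is monotone under weak majorization. Jensen's inequality completes the proof. ∎

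## 7. Conclusions and outlook

The order of the data alone can make a stochastic gradient process arbitrarily faster than the gradient flow that it approximates. For least squares problems, the mixtures $k_m$ describe exactly how this gain can be distributed over learning rates. A large speed-up $M$ confines the learning rate to a set of logarithmic measure about $8e^{-2M}$. For the diffusions (12), the least irreversibility that permits a mean-square speed-up $M$ is $P=e^{(4+o(1))M}$.

Three questions remain. First, our examples choose the features together with the index process, and we have not determined the best profile for a prescribed regression problem. Second, Proposition 10 concerns the mean rate. We do not know whether a reversible index process can have $R_{\rm path}(\varepsilon)>\lambda$, although Theorem 8 restricts where this could happen. Third, for non-quadratic problems without a common minimizer, the Hessians met along a trajectory depend on the learning rate, so the present argument does not apply.
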